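\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ns}{N_{\rm s}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}

\begin{document}

\title{\textsf{\textbf{Onset of the Marchenko--Pastur law in the dynamical mixing of a disordered spin chain}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the mixed state obtained by evolving one random real pure state under independent realizations of the random-field Heisenberg (XXZ) chain at half filling. The fields are uniform in $(-h,h)$ and the number of realizations is proportional to the dimension. We ask when the eigenvalue density takes the Marchenko--Pastur form. At fixed time and in the limit of a long chain, we prove that the rescaled density is a point mass at zero if the entropy per site of the disorder-averaged Choi state is below $\log 2$, and is the Marchenko--Pastur law if it is above. We compute this entropy asymptotically for large $h$ on any bounded time interval. There the law first appears at $t\simeq\pi/h$, is lost and regained at least of order $(h^2/\log h)^{1/3}$ times, and then holds from $t\simeq[3/(\pi h\log h)]^{1/3}$ to the end of the interval. For every $h>0$ it also holds at sufficiently late, size-dependent times. These results include the free-fermion chain, so the law is not a signature of many-body chaos.
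\end{abstract}

\section{Introduction}

An incoherent sum of $\Ns$ independent, uniformly distributed pure states in dimension $N$ has the Marchenko--Pastur (MP) eigenvalue density when $\Ns$ and $N$ grow in proportion~\cite{MP,ZPNC}. Such states are hard to prepare, which motivates the search for physical evolutions that produce the same spectrum. Carrera-N\'u\~nez, Mart\'inez-Arg\"uello, Torres and Torres-Herrera~\cite{CMTT} evolved a single state under $\Ns$ random Hamiltonians and mixed the outcomes. Their main subject is a crossover from orthogonal to unitary level statistics, but they also computed the eigenvalue density for the random-field Heisenberg chain. For twelve spins at half filling it is far from the MP law at short times and close to it at long times. With a single excitation they did not observe the law, and they raised the possibility that the density detects chaos.

These data lead to the question of how the law comes about in a long chain. Is it approached through intermediate densities? When does it appear, and does it stay once it has appeared? The general proofs of the MP law assume that quadratic forms in the sampled vectors concentrate~\cite{BZ,Yaskov}. That assumption is the difficulty here, because for a given initial state each vector has exponentially many components, which depend on only $L$ random fields through an interacting evolution.

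The closest earlier results concern the output of a channel, which corresponds to $\Ns=\infty$. The decoupling theorem~\cite{DBWR} states that a random input is mapped close to a fixed state when a conditional entropy of the Choi state is large. For independent depolarizing noise on random codes, Sommers \emph{et al}~\cite{Sommers} locate the transition at the hashing bound. They describe the spectrum by bands of MP shape, a description that they test numerically and leave unproved. Related transitions are studied in~\cite{Sauliere,Haga}. The threshold found below is the same hashing condition. It is also known that zeros of a Fourier transform can bring a Gaussian random Hamiltonian to random-state behavior early~\cite{VZ}, and that disorder-averaged dephasing has revivals~\cite{KGB}. Zeros of this kind play a role here too.

In this work we prove a limit law for the finite mixture, under the correlated noise that static disorder produces in an interacting chain. The initial state is random and real, the fields are uniform and the chain is half filled, as in~\cite{CMTT}. At fixed time one number, an entropy per site $s$, decides the outcome as $L\to\infty$: the rescaled spectrum collapses to zero if $s<\log2$ and follows the MP law if $s>\log2$. For strong disorder and bounded times we evaluate $s$ asymptotically and find that it crosses $\log 2$ many times. For arbitrary disorder we prove the MP law at late times, without an estimate of how these times grow with $L$.

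Section~\ref{sec:ens} defines the mixture and its Choi state. Section~\ref{sec:crit} gives a criterion for the MP law that applies to any ensemble of unitaries, and section~\ref{sec:chain} derives from it the dichotomy for the chain. Strong disorder is treated in section~\ref{sec:strong} and late times in section~\ref{sec:late}. Section~\ref{sec:concl} collects what remains open.

\section{The mixture and its Choi state}\label{sec:ens}

Let $U_1,\dots,U_{\Ns}$ be independent copies of a random $N\times N$ unitary $U$. The initial state is $\psi=g/|g|$, where $g$ is a real standard Gaussian vector independent of the unitaries. It is drawn once and is common to all terms of
\begin{equation}\label{eq:rho}
\rho=\frac1{\Ns}\sum_{l=1}^{\Ns}U_l\psi\psi^\dagger U_l^\dagger .
\end{equation}
Throughout, $N\to\infty$ and $N/\Ns\to c\in(0,\infty)$. Let $\mu$ be the empirical distribution of the eigenvalues of $N\rho$. We say that the mixture \emph{collapses} if $\mu\to\delta_0$, and that it \emph{obeys the MP law} if $\mu$ tends to
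\[
(1-1/c)_+\,\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi cx}\,\mathbf 1_{[x_-,x_+]}(x)\,dx,
\qquad x_\pm=(1\pm\sqrt c)^2 .
\]
In both cases the convergence is weak convergence in probability.

Write $\tau$ for the normalized trace. We regard a matrix $B$ as a vector $\kk B$, with inner product $\tau(A^\dagger B)$ and norm $\|B\|_\tau$. The Choi state of the ensemble is the density matrix
\[
\Gamma=\E\,\kk U\bb U ,
\]
with eigenvalues $\gamma_1\ge\gamma_2\ge\dots$. For any density matrix $\sigma$, let $\kappa_\sigma(R)$ be the sum of its $\lfloor R\rfloor$ largest eigenvalues and let $\cS(\sigma)$ be its von Neumann entropy. Logarithms are natural. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $C$ denotes constants that may change from line to line. The standard entropy inequalities that we use can be found in~\cite{NC}.

\section{A criterion for the onset of the Marchenko--Pastur law}\label{sec:crit}

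In this section the law of $U$ is arbitrary.

\begin{theorem}\label{thm:crit}
(a) If $\kappa_\Gamma(R)\to1$ for some $R=o(N)$, the mixture collapses.

(b) If $\kappa_\Gamma(N)\to0$, the mixture obeys the MP law.
\end{theorem}

Decompose $U=V+\tilde U$, where $\kk V$ is the projection of $\kk U$ onto the leading $\lfloor R\rfloor$ eigenvectors of $\Gamma$. Then $\E\|V\|_\tau^2=\kappa_\Gamma(R)$ and $\E\|\tilde U\|^2_\tau=1-\kappa_\Gamma(R)$. All the vectors $V_l\psi$ lie in one subspace of dimension at most $R$, so the mean of $1-\kappa_\rho(R)$ is at most $1-\kappa_\Gamma(R)$. Since $\mu([x,\infty))\le R/N+[1-\kappa_\rho(R)]/x$ for $x>0$, this proves (a).

For (b) take $R=N$ and put $\kappa=\kappa_\Gamma(N)$. In the rest of this section $\E$ averages over the unitaries only, and $\E_g$ averages over $g$. Let $v=Ug$. For a real function $f=f(U)$ with $|f|\le1$, let $\Sigma_f=\E[fvv^\dagger]$. The main step is to show that
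\begin{equation}\label{eq:main}
\delta(g):=\sup_f\frac1N\big\|\Sigma_f-(\E f)\mathbf 1\big\|_1\longrightarrow0
\quad\text{in probability.}
\end{equation}
The case $f=1$ is a decoupling statement. Concentration of quadratic forms will come from the uniformity in $f$. Below, $o(1)$ means a quantity that tends to zero in probability, uniformly in $f$.

\subsection{Removal of the leading eigenvectors}

Let $U'$ be an independent copy of $U$, and put $f'=f(U')$, $W=U^\dagger U'$ and $\tilde W=\tilde U^\dagger\tilde U'$. As $\E\kk{\tilde U}\bb V=0$, we have $\E\tilde U\tilde U^\dagger=\mathbf 1-\E VV^\dagger\le\mathbf 1$. Together with $W-\tilde W=V^\dagger U'+\tilde U^\dagger V'$, this gives the first two of the bounds
\begin{equation}\label{eq:W}
\E\|\tilde W\|_\tau^2\le1,\qquad
\E\|W-\tilde W\|_\tau^2\le4\kappa,\qquad
\E|\tau(\tilde W)|^2=\sum_{i>N}\gamma_i^2\le\frac\kappa N .
\end{equation}
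The third follows from $\gamma_{N+1}\le\kappa/N$. Define $\tilde\Sigma_f$ like $\Sigma_f$, with $\tilde Ug$ in place of $v$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trunc}
\E_g\sup_f\|\Sigma_f-\tilde\Sigma_f\|_1\le2N\sqrt\kappa .
\end{equation}

The centered forms $\xi(B)=N^{-1/2}(g^TBg-\tr B)$ satisfy $\overline{\xi(B)}=\xi(B^\dagger)$ and
\begin{equation}\label{eq:cov}
\E_g\,\xi(B)\xi(B')=\tau(BB')+\tau(BB'^{\,T}).
\end{equation}
By (\ref{eq:W}), the difference $N^{-1/2}g^T\tilde Wg-\xi(W)=\xi(\tilde W-W)+\sqrt N\tau(\tilde W)$ has mean square at most $9\kappa$. Hence
\begin{align}
\frac1N\tr\tilde\Sigma_f^2
&=\frac1N\E\big[ff'|g^T\tilde Wg|^2\big]=\E\big[ff'|\xi(W)|^2\big]+o(1)\nonumber\\
&=(\E f)^2+\E\big[ff'\tau(W\overline W)\big]+\E[ff'D]+o(1),\label{eq:square}
\end{align}
where $D(U,U')=|\xi(W)|^2-\E_g|\xi(W)|^2$ and the bar on a matrix denotes entrywise conjugation.

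\subsection{The two remainders}

The term $\tau(W\overline W)$ is present because $g$ is real. It need not be small, but its average is. Replacing $W$ by $\tilde W$ costs at most $4\sqrt\kappa$. With $M_{ab,cd}=\E[f\tilde U_{ab}\overline{\tilde U_{cd}}]$,
\[
\Big|\E\big[ff'\tr(\tilde W\overline{\tilde W})\big]\Big|
=\Big|\sum_{a,b,c,d}M_{dc,ba}M_{bc,da}\Big|
\le\sum_{a,b,c,d}|M_{ab,cd}|^2=\E\big[ff'|\tr\tilde W|^2\big]\le N\kappa .
\]
The second term in (\ref{eq:square}) is therefore at most $4\sqrt\kappa+\kappa$ in modulus.

For the third term we use the four-cycle test familiar from quasi-random graphs~\cite{CGW}. The kernel $D$ is real and symmetric, and its operator norm is bounded by its fourth Schatten norm. Thus, with indices modulo four,
\[
\sup_f|\E[ff'D]|^4\le\E\prod_{i=1}^4D(U_i,U_{i+1}).
\]
Put $\xi_i=\xi(U_i^\dagger U_{i+1})$ and expand the $g$-average of the product in joint cumulants of the eight variables $\xi_i,\bar\xi_i$. Because of the centerings, only partitions with no singleton and no block equal to some $\{\xi_i,\bar\xi_i\}$ contribute. All the cumulants are bounded. A cumulant of order $m\ge3$ is $N^{-m/2}$ times a sum of boundedly many traces of unitaries, so it is $O(N^{-1/2})$.

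A covariance between different edges of the cycle is, by (\ref{eq:cov}), a sum of two normalized traces in which some $U_k$ occurs exactly once, possibly transposed or conjugated. Each has modulus $|\tau(B^\dagger U_k)|$ for a unitary $B$ independent of $U_k$. Its conditional mean square is $\bb B\Gamma\kk B\le\kappa$. It follows that $\E_g\sup_f|\E[ff'D]|^4\le C(N^{-1/2}+\sqrt\kappa)$.

We have shown that $N^{-1}\tr\tilde\Sigma_f^2=(\E f)^2+o(1)$. Also $N^{-1}\tr\tilde\Sigma_f=\E f+o(1)$, by (\ref{eq:trunc}) and $|v|=|g|$. Hence $N^{-1}\|\tilde\Sigma_f-(\E f)\mathbf 1\|_2^2=o(1)$. Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, this and (\ref{eq:trunc}) prove (\ref{eq:main}).

\subsection{Spectral density}

For a Hermitian matrix $A$, take $f$ to be the sign of $v^\dagger Av-\tr A$. This gives
\begin{equation}\label{eq:quad}
\E|v^\dagger Av-\tr A|\le N\|A\|\,\delta(g).
\end{equation}
The rest is the resolvent argument of~\cite{BZ,Yaskov}. Fix $u>0$ and let $G=(|g|^2\rho+u)^{-1}$. Let $G_l$ be the same resolvent without the $l$-th term, and put $m=\tau(G)$ and $y_l=v_l^\dagger G_lv_l/\Ns$. The Sherman--Morrison formula gives
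\[
1-um=\frac1N\sum_l\frac{y_l}{1+y_l}.
\]
Given $g$, the matrix $G_l$ is independent of $v_l$, and $|\tr G-\tr G_l|\le1/u$. By (\ref{eq:quad}), the average over $l$ of $|y_l-cm|$ is $o(1)$, so $um+m/(1+cm)=1+o(1)$. The left side has derivative at least $u$ for $m\ge0$. Therefore $m$ converges to the positive root of the limiting equation, which is the Stieltjes transform of the MP law at $-u$. As $u$ is arbitrary and $|g|^2/N\to1$, part (b) follows. \qed

\section{Evolution under the random-field chain}\label{sec:chain}

We now take $U=e^{-itH}$, where on a ring with an even number $L$ of sites
\begin{equation}\label{eq:H}
H=\sum_{k=1}^L\big(S^x_kS^x_{k+1}+S^y_kS^y_{k+1}+\Delta S^z_kS^z_{k+1}\big)+\sum_{k=1}^Lh_kS^z_k .
\end{equation}
The spins are $1/2$, the fields $h_k$ are independent and uniform in $(-h,h)$, and $\Delta$ is any fixed real number. The model of~\cite{CMTT} is $\Delta=1$. For $\Delta=0$ the Jordan--Wigner transformation gives free fermions in a random potential.

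The mixture (\ref{eq:rho}) is formed in the half-filling (HF) subspace, so $N=\binom L{L/2}$, and $\psi$ is real in the $S^z$ basis. We write $\Gamma^{\rm HF}$ for the Choi state of the restricted evolution and $\Gamma_L$ for that of the evolution on all $2^L$ states. The latter is a state on $A_1\otimes\dots\otimes A_L$, where $A_k\cong\mathbb C^4$ is the space of matrices at site $k$.

\begin{theorem}\label{thm:dich}
For fixed $t\ge0$, $h>0$ and $\Delta$, the limit $s(t,h)=\lim_{L\to\infty}\cS(\Gamma_L)/L$ exists. The HF mixture collapses if $s(t,h)<\log2$ and obeys the MP law if $s(t,h)>\log2$. The first case occurs whenever $ht\le1.7$.
\end{theorem}

We use the Lieb--Robinson bound~\cite{LR,NSY} in the following form. Consider a possibly time-dependent Hamiltonian with one term per site, each acting on at most four consecutive sites and of norm at most $M$. For every $T$ there is a sequence $\varepsilon(r)$, depending only on $M$ and $T$ and decaying faster than every exponential, with this property. For times up to $T$, the Heisenberg evolution of an operator of norm one on four consecutive sites changes by at most $\varepsilon(r)$ if only the terms within distance $r$ of those sites are kept.

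\subsection{Spectrum of the Choi state}

We need the quantum Shannon--McMillan property~\cite{BKSS}, with an error small enough to survive the projection to half filling. In this subsection the constants depend on $t$, $h$ and $\Delta$.

Let $X$ be a set of sites. Deleting a bond at distance greater than $r$ from $X$ changes the marginal of $\Gamma_L$ on $A_X$ by at most $C\varepsilon(r)$ in trace norm. Indeed, Duhamel's formula bounds the change of an observable on $A_X$ by the time integral of its commutator with the evolved bond term, to which the Lieb--Robinson bound applies.

Cutting one bond on each side of an interval of length $\ell$ shows that its marginal converges to a state $\sigma_\ell$ as $L\to\infty$. By translation invariance and subadditivity, $\cS(\sigma_\ell)/\ell$ converges to a number $s$.

Now take $\ell=\lceil L^{1/4}\rceil$ and $r=\lceil L^{1/8}\rceil$. Let $X$ consist of $m=\lfloor L/(\ell+2r+4)\rfloor$ intervals of length $\ell$, separated by gaps of at least $2r+4$ sites. After cutting on both sides of each interval, the pieces depend on independent fields. Hence the marginal $\Gamma_X$ obeys
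\[
\|\Gamma_X-\sigma_\ell^{\otimes m}\|_1\le CL\varepsilon(r).
\]
The sites outside $X$ have total dimension $d=e^{o(L)}$. The Fannes and Araki--Lieb inequalities and subadditivity now give $\cS(\Gamma_L)/L\to s$.

Draw an eigenvalue of $\sigma_\ell^{\otimes m}$ with probability equal to its value. Its negative logarithm is a sum of $m$ independent variables. Each has second moment $O(\ell^2)$, since the underlying distribution has at most $4^\ell$ atoms. The sum therefore has mean $(s+o(1))L$ and variance $O(L^{5/4})$. By Chebyshev's inequality, for every $\epsilon>0$,
\begin{equation}\label{eq:aep}
\kappa\big(e^{(s-\epsilon)L}\big)=O(L^{-3/4}),\qquad
1-\kappa\big(e^{(s+\epsilon)L}\big)=O(L^{-3/4})
\end{equation}
for $\sigma_\ell^{\otimes m}$, and hence for $\Gamma_X$.

Tensoring a projector with the identity shows that $\kappa_{\Gamma_L}(Rd)\ge\kappa_{\Gamma_X}(R)$. Conversely, an $R$-dimensional subspace of $A_X\otimes\mathbb C^d$ lies in some $\mathcal K\otimes\mathbb C^d$ with $\dim\mathcal K\le Rd$, so $\kappa_{\Gamma_X}(Rd)\ge\kappa_{\Gamma_L}(R)$. Thus (\ref{eq:aep}) holds for $\Gamma_L$.

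Finally, $\Gamma^{\rm HF}$ is a compression of $\Gamma_L$ multiplied by $2^L/N\le\sqrt{2L}$. Its $i$-th eigenvalue is at most $\sqrt{2L}$ times that of $\Gamma_L$. So (\ref{eq:aep}) holds for $\Gamma^{\rm HF}$ with errors $O(L^{-1/4})$. Since $N=2^{L-o(L)}$, the dichotomy follows from theorem~\ref{thm:crit}.

\subsection{Short times}\label{sec:short}

As in~\cite{PVC}, represent the field at site $k$ by a register $F_k=L^2((-h,h),dx/2h)$. The function $(h_1,\dots,h_L)\mapsto\kk U$ is a unit vector in $\bigotimes_k(A_k\otimes F_k)$ that purifies $\Gamma_L$. By subadditivity, $\cS(\Gamma_L)/L$ is at most the entropy of the marginal on $F_1$. Let $\nu_0\ge\nu_1\ge\dots$ be the eigenvalues of that marginal.

We have $\|\partial_{h_1}^nU\|\le(t/2)^n$, and the Taylor polynomial of degree $n-1$ in $h_1$ has Schmidt rank at most $n$ with respect to $F_1$. Thus $\sum_{i\ge n}\nu_i$ is at most the mean squared Taylor remainder. For $ht\le1.7$,
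\[
\sum_ii\nu_i\le\sum_{n\ge1}\frac{(ht/2)^{2n}}{(2n+1)(n!)^2}<0.27 .
\]
The geometric distribution maximizes the entropy at given mean, so
\[
s\le1.27\log1.27-0.27\log0.27<0.66<\log2 .
\]
This completes the proof of theorem~\ref{thm:dich}. \qed

\section{Strong disorder: repeated onset and collapse}\label{sec:strong}

Put
\[
\theta=ht,\qquad z=\frac{\sin\theta}\theta,\qquad p=\frac th,\qquad\Lambda=\log\frac1p,\qquad\chi(x)=-x\log x .
\]
Without spin exchange, the fields only dephase the spins. The entropy per site is then
\[
\eta(\theta)=\chi\Big(\frac{1+z}2\Big)+\chi\Big(\frac{1-z}2\Big)\le\log2-\frac{z^2}2 ,
\]
which touches the threshold at $\theta=\pi,2\pi,\dots$ but never exceeds it. The excess comes from rare bonds on which the two fields are nearly equal.

The exchange amplitude of a bond with detuning $x$ is
\[
a(x)=\frac{\sin\big(\tfrac t2\sqrt{1+x^2}\big)}{\sqrt{1+x^2}} .
\]
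Let $\mathcal V\subset F_1\otimes F_2$ be spanned by the four functions $e^{it(\pm h_1\pm h_2)/2}$, and define
\begin{equation}\label{eq:q}
q=\frac18\sum_{\zeta=-\Delta,\,0,\,0,\,\Delta}\operatorname{dist}^2\big(a(h_1-h_2+\zeta),\mathcal V\big).
\end{equation}

\begin{theorem}\label{thm:strong}
Fix $T>0$ and $\Delta$. As $h\to\infty$, uniformly for $1/h\le t\le T$,
\begin{equation}\label{eq:s}
s(t,h)-\log2=(1+o(1))\,q\Lambda-(1+o(1))\,[\log2-\eta(\theta)] .
\end{equation}
Moreover $p/C\le q\le Cp$ and, with $J_0$ the Bessel function,
\begin{equation}\label{eq:bessel}
q=\frac\pi{8h}\int_0^tJ_0(u)\,du+O\Big(\frac{\log^2(2e\theta)}{h^2}\Big).
\end{equation}
\end{theorem}

In particular, for fixed $t>0$,
\[
s(t,h)=\log2+(1+o(1))\frac{\pi\log h}{8h}\int_0^tJ_0(u)\,du .
\]
At earlier times the two terms of (\ref{eq:s}) compete.

\begin{corollary}
Fix $T>0$, $\Delta$ and $0<\epsilon<1$, and let
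\[
t_*=\Big(\frac3{\pi h\log h}\Big)^{1/3}.
\]
For all sufficiently large $h$, the HF mixture behaves as follows when $L\to\infty$, with $k$ denoting a positive integer.
\begin{itemize}
\item[(i)] It collapses for all $t\le(1-\epsilon)\pi/h$.
\item[(ii)] It obeys the MP law at every $t=k\pi/h\le T$.
\item[(iii)] It collapses at every $t=(k+\frac12)\pi/h\le(1-\epsilon)t_*$.
\item[(iv)] It obeys the MP law for all $t$ with $(1+\epsilon)t_*\le t\le T$.
\end{itemize}
The law is thus lost and regained at least $(1-o(1))[3h^2/(\pi^4\log h)]^{1/3}$ times.
\end{corollary}

\begin{proof}
For $\theta\le1$, (i) is part of theorem~\ref{thm:dich}. The rest of (i), and (ii), follow from (\ref{eq:s}), since $0<q\Lambda\to0$.

Put $y=2\theta^2q\Lambda$. At the times in (iii) we have $\log2-\eta\ge1/(2\theta^2)$, and in the range (iv) we have $\log2-\eta\le(1+o(1))/(2\theta^2)$. It suffices to compare $y$ with one. If $\theta\le\sqrt h$, then $y\le C\theta^3\Lambda/h^2\to0$. If $\theta\ge\sqrt h$ and $t\le1/\log h$, then (\ref{eq:bessel}) gives
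\[
y=(1+o(1))\frac\pi4ht^3\log\frac ht .
\]
The function $\frac\pi4ht^3\log(h/t)$ increases on this range and equals $(1\pm\epsilon)^3+o(1)$ at $t=(1\pm\epsilon)t_*$. If $1/\log h\le t\le T$, then $y\to\infty$.
\end{proof}

We turn to the proof of theorem~\ref{thm:strong}. Constants may depend on $T$ and $\Delta$, and all estimates are uniform in $t$, $L$ and the position along the ring.

\subsection{Weight of a resonant bond}

Let $\delta_b=h_b-h_{b+1}$ and $m_b=\min(t,1/|\delta_b|)$. The density of $\delta_b$ is $(1-|x|/2h)_+/2h$, and it remains bounded by $1/2h$ after conditioning on any one other detuning. Therefore
\begin{equation}\label{eq:m}
\E m_b^2\le2p,\qquad\E m_b\le\frac{\log(2e\theta)}h,\qquad
\E m_bm_{b'}\le\frac{\log^2(2e\theta)}{h^2}\quad(b\ne b').
\end{equation}
We have $|a(x+\zeta)|\le C\min(t,1/|x|)$, which gives $q\le Cp$.

For $\theta\ge1$ the space $\mathcal V$ has a uniformly bounded orthonormal basis, made of products of sines and cosines. The projection of $a(\delta_1+\zeta)$ onto $\mathcal V$ thus has squared norm at most $C(\E m_1)^2$. Replacing the density of $\delta_1$ by the constant $1/2h$ in $\E\,a(\delta_1+\zeta)^2$ costs $O(h^{-2}\log(2e\theta))$. Finally,
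\[
\int_{\mathbb R}a(x)^2dx=\frac\pi2\int_0^tJ_0(u)\,du,
\]
because both sides have the Laplace transform $\pi/(2\lambda\sqrt{1+\lambda^2})$ in $t$. This proves (\ref{eq:bessel}).

The last identity shows that $\int_0^tJ_0>0$, so this integral is at least $t/C$ on $(0,T]$. Hence $q\ge p/C$ when $\theta$ exceeds some constant $\theta_0$. If $1\le\theta\le\theta_0$, then $t\to0$, and $a(\delta_1+\zeta)/t$ differs uniformly by $o(1)$ from $\sin(t\delta_1/2)/(t\delta_1)$. This entire function of the fields is not periodic, so it is not in $\mathcal V$. After rescaling the fields to $(-1,1)$, its distance from $\mathcal V$ is a continuous positive function of $\theta$. Thus $q\ge t^2/C\ge p/C$ in this case too.

\subsection{Expansion of the evolution near a few bonds}

Let $H_{\rm f}$ and $H_{\rm I}$ be the field and Ising parts of (\ref{eq:H}). In the interaction picture $U=e^{-itH_{\rm I}}\,\cW\,e^{-itH_{\rm f}}$, where $\cW$ is the propagator over $0\le u\le t$ of $\sum_bK_b(u)$ and
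\[
K_b(u)=\tfrac12e^{i(u-t)\delta_b}\,e^{iu\Delta(S^z_{b-1}-S^z_{b+2})}S^+_bS^-_{b+1}+{\rm h.c.}
\]
This term acts on $I_b=\{b-1,\dots,b+2\}$ and its norm does not depend on $h$. Hence the sequence $\varepsilon(r)$ for this evolution does not depend on $h$ either. For a set $Y$ of bonds, let $\cW_Y$ be the propagator of $K_Y=\sum_{b\in Y}K_b$.

\begin{lemma}\label{lem:local}
Let $B$ be a set of at most ten bonds and let $V=\cW_{B^c}^\dagger\cW$. For each $r\ge1$, $V$ is within $C\varepsilon(r)$ of an operator on a fixed set of at most $Cr$ sites. Moreover,
\[
\E\|\cW_b-\mathbf 1\|^2=O(p),\qquad
\E\Big\|V-\mathbf 1-\sum_{b\in B}(\cW_b-\mathbf 1)\Big\|^2=o(p).
\]
\end{lemma}

\begin{proof}
The generator of $V$ is $\cW_{B^c}(u)^\dagger K_B(u)\cW_{B^c}(u)$, so the first assertion follows from the Lieb--Robinson bound.

For $b\notin Y$,
\[
\cW_Y^\dagger\cW_{Y\cup b}-\mathbf 1=-i\int_0^t\cW_Y(u)^\dagger K_b(u)\cW_{Y\cup b}(u)\,du .
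\]
Write $K_b=e^{i(u-t)\delta_b}k(u)+{\rm h.c.}$ The derivative of $\cW_Y^\dagger k\,\cW_{Y\cup b}$ has norm $\|i[K_Y,k]+\dot k-ikK_b\|\le C$, and likewise for $k^\dagger$. Estimating the integral directly or by parts, we obtain
\begin{equation}\label{eq:drop}
\|\cW_{Y\cup b}-\cW_Y\|\le Cm_b .
\end{equation}
With (\ref{eq:m}), this proves the first estimate.

Let $\mathcal E$ be the norm in the second estimate. The generator of $V$ is $K_B(u)+O(t)$, so $\mathcal E\le Ct^2$. For another bound, let $B^+$ be the set of bonds $b$ for which $I_b$ meets $\bigcup_{b'\in B}I_{b'}$, and let $Y$ be its complement. Let $b_*$ maximize $m_b$ over $B^+$, and let $m_{(2)}$ be the second largest value. By (\ref{eq:drop}), switching off all bonds of $B^+$ except $b_*$ costs at most $Cm_{(2)}$. After this is done, $V=\mathbf 1$ if $b_*\notin B$, and $V=\cW_Y^\dagger\cW_Y\cW_{b_*}=\cW_{b_*}$ if $b_*\in B$. In both cases the expansion is exact. Thus $\mathcal E^2\le Cm_{(2)}^2\le C\sum_{b\ne b'\in B^+}m_bm_{b'}$, and
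\[
\E\mathcal E^2\le Cp\,\min\Big(\frac{\theta^3}{h^2},\frac{\log^2(2e\theta)}\theta\Big).
\]
The first entry tends to zero for $\theta\le\sqrt h$ and the second for $\theta\ge\sqrt h$.
\end{proof}

\subsection{Entropy of a weakly perturbed state}

Define
\[
\mathcal R(x)=x+\sum_{r\ge1}\min\big(x,\varepsilon(r)^2\big).
\]
This function is increasing and concave. Because $\varepsilon$ decays faster than every exponential, $\mathcal R(x)=o(x\log(1/x))$ as $x\to0$. For a bipartite unit vector, $\cS$ denotes the entropy of either marginal, and the Schmidt weights are the eigenvalues of that marginal.

\begin{lemma}\label{lem:ent}
Let $\Omega$ and $\Psi=\Omega+\phi$ be bipartite unit vectors. Suppose that $\Omega$ has $d\le16$ nonzero Schmidt weights $\lambda_i$, with $|\log(d\lambda_i)|\le\beta\le C$. Suppose also that, for each $r\ge1$, $\Psi$ is within $C\varepsilon(r)$ of a vector of Schmidt rank at most $e^{Cr}$. Let $Q$ be the tensor product of the projectors onto the kernels of the two marginals of $\Omega$. Then
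\[
\cS(\Psi)=\cS(\Omega)+\chi(\|Q\phi\|^2)+O\big(\beta\|\phi\|+\mathcal R(\|\phi\|^2)\big).
\]
\end{lemma}

\begin{proof}
Let $\nu_1\ge\nu_2\ge\dots$ be the Schmidt weights of $\Psi$, and let $w=\sum_{i>d}\nu_i$. A tail $\sum_{i>n}\nu_i$ is the squared distance from $\Psi$ to the vectors of Schmidt rank at most $n$. Hence $w\le\|\phi\|^2$, and the tail beyond $e^{Cr}$ is $O(\varepsilon(r)^2)$. Gibbs' inequality with the weights $1/(2i^2)$ gives
\[
0\le\sum_{i>d}\chi(\nu_i)-\chi(w)\le\sum_{i>d}\nu_i\log(2i^2)\le C\mathcal R(\|\phi\|^2).
\]
In particular $\cS(\Psi)\le C$, so we may assume that $\|\phi\|$ is small.

Order the $\lambda_i$ decreasingly. For $i\le d$, Weyl's inequality gives $\nu_i-\lambda_i=O(\|\phi\|)$, and these differences add up to $-w$. Taylor's formula then yields
\[
\sum_{i\le d}\chi(\nu_i)=\cS(\Omega)-\sum_{i\le d}(\nu_i-\lambda_i)\log(d\lambda_i)+O(\|\phi\|^2)
=\cS(\Omega)+O(\beta\|\phi\|+\|\phi\|^2).
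\]

It remains to identify $w$. View $\Psi$ as a Hilbert--Schmidt operator, in block form with respect to the supports (index 1) and kernels (index 2) of the marginals of $\Omega$. The block $\Psi_{11}$ has a bounded inverse, the other blocks are $O(\|\phi\|)$, and $\Psi_{22}=Q\phi$. Block elimination turns $\Psi$ into $\Psi_{11}\oplus(\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12})$ and changes each singular value by a factor $1+O(\|\phi\|)$. So $w=\|Q\phi\|^2+O(\|\phi\|^3)$, and $\chi(w)=\chi(\|Q\phi\|^2)+O(\|\phi\|^2)$.
\end{proof}

\subsection{Entropy added by one site}

The factor $e^{-itH_{\rm I}}$ is deterministic and does not affect $\cS(\Gamma_L)$, so we drop it. The purification of section~\ref{sec:short} becomes $\cW\Omega$, where $\Omega=\bigotimes_k\Omega_k$ and $\Omega_k\in A_k\otimes F_k$ is the function $h_k\mapsto\kk{e^{-ith_kS_k^z}}$. The Schmidt weights of $\Omega_k$ are $(1\pm z)/2$. Its marginals are supported on the diagonal matrices in $A_k$ and on the span of $e^{\pm ith_k/2}$ in $F_k$.

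Let $X=[i,j]$ be an interval with $3\le|X|\le L-10$, and let $X'=[i,j+1]$. We \emph{freeze} the fields on the possibly empty interval $X_0=[i,j-3]$, that is, we condition on their values and omit their registers. We claim that the entropies in the conditioned state satisfy
\begin{equation}\label{eq:inc}
\E\big[\cS(A_{X'})-\cS(A_X)\big]=\eta(\theta)+q\Lambda+O(|z|\sqrt p)+o(p\Lambda),
\end{equation}
where $\E$ now averages over the frozen fields.

Let $B$ be the set of bonds for which $I_b$ meets $X'$ but is not contained in $X_0$. There are at most ten. The propagator $\cW_{B^c}$ is a product of a unitary on $A_{X_0}$ and a unitary on the spins and registers outside $X'$. Both entropies can therefore be computed in $V\Omega=\Omega+\phi$, with $V$ as in lemma~\ref{lem:local}.

In $\Omega$ the two entropies are $4\eta$ and $3\eta$, since the frozen sites are in a pure product state. For the same reason, an operator on $Cr$ sites applied to $\Omega$ gives Schmidt rank at most $4^{Cr+4}$. Lemma~\ref{lem:ent} thus applies to both bipartitions, with $\beta\le C|z|$ because $|z|\le\sin1$. Let $Q$ and $Q'$ be the projectors for $X$ and $X'$, and put $w=\|Q\phi\|^2$ and $w'=\|Q'\phi\|^2$. Since $\E\|\phi\|^2=O(p)$, Jensen's inequality gives
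\begin{equation}\label{eq:inc2}
\E\big[\cS(A_{X'})-\cS(A_X)\big]=\eta+\E[\chi(w')-\chi(w)]+O(|z|\sqrt p)+o(p\Lambda).
\end{equation}

Let $\phi_1=\sum_{b\in B}(\cW_b-\mathbf 1)\Omega$. We show that, for all values of the frozen fields,
\begin{equation}\label{eq:exact}
\|Q'\phi_1\|^2-\|Q\phi_1\|^2=q .
\end{equation}
Write $\cW_b-\mathbf 1=D_b+G_b$, where $D_b$ is diagonal and $G_b$ flips the spins $b$ and $b+1$. The projectors $Q$ and $Q'$ preserve the set of sites at which a matrix is off-diagonal. Hence
\[
\|Q\phi_1\|^2=\Big\|Q\sum_bD_b\Omega\Big\|^2+\sum_b\|QG_b\Omega\|^2,
\]
and similarly for $Q'$. Also, $Q$ and $Q'$ agree on vectors that contain the factor $\Omega_{j+1}$. Only the four bonds with $j+1\in I_b$ can therefore contribute to (\ref{eq:exact}). They involve no frozen site, so both projectors annihilate their vectors $D_b\Omega$.

For these bonds, the squared norm of the projection of $G_b\Omega$ depends only on the number $n$ of sites of $I_b$ that lie in the interval. Call it $q_n$. The left side of (\ref{eq:exact}) is
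\[
(q_4+q_3+q_2+q_1)-(q_3+q_2+q_1+q_0)=q_4-q_0 .
\]
For $n=0$ the operator $G_b$ does not act on the interval, so $q_0=0$. For $n=4$ the vector $G_b\Omega$ is already in the kernel on the side of the interval. Solving the two-level problem gives its local components. Of the sixteen configurations on $I_b$, eight allow an exchange, two for each entry $\zeta$ in (\ref{eq:q}). Each contributes the amplitude $\frac14a(\delta_b+\zeta)$, multiplied by a constant phase and by $e^{it(\pm h_{b-1}\pm h_{b+2})/2}$. The projector on the other side removes the part of $a(\delta_b+\zeta)$ that lies in $\mathcal V$. Thus $q_4=q$, which proves (\ref{eq:exact}).

By lemma~\ref{lem:local} and (\ref{eq:exact}), $\E|w'-w-q|=o(p)$. On bounded intervals $\chi$ has a concave modulus of continuity $Cx\log(C/x)$, so $\E|\chi(w')-\chi(w+q)|=o(p\Lambda)$. Concavity of $\chi$ gives
\[
-q\,[1+\log(w+q)]\le\chi(w+q)-\chi(w)\le\chi(q).
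\]
Since $\E w\le Cp$ and $p/C\le q\le Cp$, Jensen's inequality shows that the mean of the middle term is $q\Lambda+O(p)$. With (\ref{eq:inc2}), this proves (\ref{eq:inc}).

We finish with a two-sided bound of the kind used by Birch for functions of Markov chains~\cite{Birch}. The entropy $\cS(\Gamma_L)$ is the sum over $j$ of the conditional entropies $\cS(A_{j+1}|A_{[1,j]})$, each at most $\log4$ in modulus. For $3\le j\le L-10$, concavity of the conditional entropy and strong subadditivity give
\[
\E\,\cS(A_{j+1}|A_{[1,j]})_{h_1,\dots,h_{j-3}\ \rm frozen}\ \le\ \cS(A_{j+1}|A_{[1,j]})\ \le\ \cS(A_{j+1}|A_{[j-2,j]}).
\]
The outer terms are the cases $i=1$ and $i=j-2$ of (\ref{eq:inc}). Letting $L\to\infty$, we find that $s(t,h)$ is given by the right side of (\ref{eq:inc}). Finally, $|z|\sqrt p\le\Lambda^{-1/2}(z^2+p\Lambda)$, while $z^2\le2(\log2-\eta)$ and $p\le Cq$. This proves (\ref{eq:s}) and theorem~\ref{thm:strong}. \qed

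\section{Late times at arbitrary disorder}\label{sec:late}

The half-filling simulations in~\cite{CMTT} use $h=0.5$, which the preceding section does not cover. The next result holds at any disorder strength.

\begin{theorem}\label{thm:late}
For every $h>0$ and $\Delta$ there are finite times $t_L$ such that the HF mixture obeys the MP law along every sequence of times $t\ge t_L$.
\end{theorem}

We reduce this to the decorrelation of the eigenvectors of two disorder realizations. For deformed Wigner matrices such decorrelation is established in~\cite{CEHK}. Here it will follow from the commutator of the two Hamiltonians. Traces are over the HF subspace unless stated otherwise, and constants depend on $h$ and $\Delta$.

\subsection{Reduction to eigenvector overlaps}

Let $H,H'$ be independent realizations, with ordered eigenvalues $E_n,E'_m$ and eigenvectors $|n\rangle,|m'\rangle$. By the Cauchy--Schwarz inequality,
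\begin{equation}\label{eq:frame}
\kappa_{\Gamma^{\rm HF}}(N)^2\le N\tr(\Gamma^{\rm HF})^2
=\frac1N\E\Big|\sum_{n,m}|\langle n|m'\rangle|^2e^{it(E_n-E'_m)}\Big|^2 .
\end{equation}

For $h_k=R2^k$ and $R\to\infty$, all gaps $|E_n-E_{\tilde n}|$ with $n\ne\tilde n$ diverge. The discriminant of $H$ is therefore a nonzero polynomial in the fields, and the spectrum is simple on an open set of full measure. The gaps are analytic on this set. If a gap were equal to a constant $x\ne0$ on an open subset, the polynomial $\det(H\otimes\mathbf 1-\mathbf 1\otimes H-x)$ would vanish identically, which the same large fields exclude. Each gap thus has a nonzero gradient almost everywhere, and so has a probability density.

By the Riemann--Lebesgue lemma, the right side of (\ref{eq:frame}) tends, as $t\to\infty$, to $\E\mathcal I$, where
\[
\mathcal I=\frac1N\sum_{n,m}|\langle n|m'\rangle|^4 .
\]
In view of theorem~\ref{thm:crit}(b), it remains to prove that $\E\mathcal I\to0$ as $L\to\infty$.

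\subsection{Decay of the overlaps}

Let $u,v$ be independent centered Gaussian variables of standard deviation $L^{-2/9}$. Their characteristic function is positive. Discarding nonnegative terms, first in the eigenbasis of $H$ and then in that of $H'$, we get
\begin{equation}\label{eq:comm}
\E_{u,v}\,\tau\big(e^{iuH}e^{ivH'}e^{-iuH}e^{-ivH'}\big)\ge\frac1N\sum_n\E_v\big|\langle n|e^{ivH'}|n\rangle\big|^2\ge\mathcal I .
\end{equation}
Put $Y=i[H,H']$. Expand $e^{iuH}H'e^{-iuH}$ to first order in $u$, and compare $e^{iv(H'+uY)}$ with $e^{iuvY}e^{ivH'}$. Duhamel's formula shows that the trace in (\ref{eq:comm}) differs from $\tau(e^{iuvY})$ by at most
\begin{equation}\label{eq:err}
u^2|v|\,\|[H,Y]\|_\tau+|u|v^2\,\|[H',Y]\|_\tau .
\end{equation}
On the full space, each of these commutators is a sum of $O(L)$ bounded, traceless terms of bounded range. Its normalized fourth moment there is $O(L^2)$, since a product has zero trace if one factor has support disjoint from the others. In the HF subspace the fourth moment is then $O(L^{5/2})$, so the norms in (\ref{eq:err}) are $O(L^{5/8})$. The mean of (\ref{eq:err}) is $O(L^{-1/24})$.

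Since $H'-H=\sum_kx_kS^z_k$ with $x_k=h'_k-h_k$, the Ising term drops out of $Y$. The Jordan--Wigner transformation maps $Y$, in the HF subspace, to a free-fermion hopping operator with amplitudes of modulus $|x_b-x_{b+1}|/2$. Its one-particle eigenvalues $e_1,\dots,e_L$ satisfy $|e_k|\le4h$ and $\sum_ke_k=0$, and $L^{-1}\sum_ke_k^2\to2h^2/3$ in probability.

The trace of $e^{iyY}$ is the coefficient of $w^{L/2}$ in $\prod_k(1+we^{iye_k})$. We bound it by the maximum modulus on $|w|=1$ and apply the inequality of arithmetic and geometric means. For $8h|y|\le1$,
\[
|\tau(e^{iyY})|\le\sqrt{2L}\,\Big(\frac12+\frac1{2L}\Big|\sum_ke^{iye_k}\Big|\Big)^{L/2}
\le\sqrt{2L}\,\exp\Big(-\frac{y^2}C\sum_ke_k^2\Big).
\]
The last step uses $|\sum_ke^{iye_k}|^2=\sum_{k,l}\cos y(e_k-e_l)$ and $\cos x\le1-x^2/4$ for $|x|\le1$.

For $y=uv$ we have $y\to0$ and $y^2L/\log L\to\infty$ in probability. Hence the bounded variable $\tau(e^{iuvY})$ tends to zero in mean. By (\ref{eq:comm}) and (\ref{eq:err}), $\E\mathcal I\to0$. This proves theorem~\ref{thm:late}. \qed

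\section{Conclusions}\label{sec:concl}

For a random real initial state at half filling, the limiting eigenvalue density of the mixture at a fixed time is decided by the entropy per site of the Choi state. Away from the critical value $\log2$ there is no intermediate density. At strong disorder, dephasing repeatedly brings this entropy up to the threshold and resonant bonds carry it across. The MP law therefore appears at a time independent of the length of the chain, and it is lost and regained many times before $t_*$.

All of this holds for the free-fermion chain as well, so agreement with the MP law does not certify many-body chaos. It also requires only $L\simeq\log_2N$ random parameters in each Hamiltonian.

Several questions remain open. We have not determined the density at $s=\log2$, nor shown that the critical times are isolated. At weak disorder we prove collapse for $t\le1.7/h$ and the MP law at late times, but not that $s$ exceeds $\log2$ at some finite time. At strong disorder we do not control the times between a fixed $T$ and $t_L$. Finally, our results concern the density only, and make no statement about the level-spacing crossover observed in~\cite{CMTT}.

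\end{document}
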